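# The Price of Local Decisions in Spatially Correlated Caching, With and Without a Compass

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spatially correlated caching policies for device-to-device (D2D) networks, such as hard-core placement, let each device choose its files from what it sees nearby. We determine, up to constant factors, how much hit probability the best policy of this kind gives up. The caches form a planar Poisson process and serve users within a fixed radius. Each cache may use the relative positions and private random marks of all nodes within $L$ radii. Popularity is Zipf with exponent in $(0,1)$. The density tends to infinity while the ratio $\sigma$ of the storage in range to the library size is fixed below the full-coverage value $2\pi/\sqrt{27}$.

For large $L$, the best rotation-invariant rule falls short of the centralized optimum by $\Theta(1/L)$. If the nodes also agree on a direction, the shortfall is $\Theta(\log^2L/L^2)$ for $\sigma$ up to an explicit threshold, and $\Theta(\log L/L^2)$ above it. A compass therefore reduces the range needed for a loss of $\varepsilon$ from $\varepsilon^{-1}$ to $\varepsilon^{-1/2}$, up to logarithms. The converses apply to arbitrary measurable rules, and the matching constructions never overfill a cache.

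## I. Introduction

A D2D request is served locally when some device in radio range holds the requested file. Two nearby copies of a file serve mostly the same users, so neighboring caches gain by coordinating their contents. Malak, Al-Shalash and Andrews [1] proposed to do this without a controller. In their hard-core placement, a node draws a random mark for each file and stores the file if its mark is the lowest within an exclusion radius. They asked how high a hit probability correlated placement can reach. Because the Poisson process is isotropic, they considered rotation-invariant designs.

We study the whole class to which their policy belongs. A node may apply any rule to everything it can observe within distance $L$. We find how fast the best such rule approaches the centralized optimum in a dense network. Rotation invariance turns out to be expensive, although neither the network nor the demand has a preferred direction.

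### A. Related Work and Motivation

The best independent placement was found in [2]. The hard-core policy of [1] was followed by soft-core and random-exclusion policies [3], [4], joint placement within groups of stations [5], best-response dynamics [6], and Gibbs sampling [7]. These works analyze particular policies. The fundamental limits of soft-core placement are left open in [3], and [4] asks how far the hit rate of decentralized policies is from what is attainable. We know of no earlier converse that measures the loss of every caching rule of a given range.

For a single file, the geometric benchmark is classical. Fejes Tóth showed that the triangular lattice maximizes the area covered by equal discs of a given density [8]. Quantitative stability is known for related functionals [9]. We prove the version that we need, with explicit dependence on the overlap of the discs.

Lower bounds on locality are a central subject in distributed computing [10], [11]. The closest probabilistic result is due to Holroyd, Schramm and Wilson [12], who use a height function to show that 3-colorings of $\mathbb Z^2$ cannot be generated too locally. Schmidt [13] showed that local cocycles of the full shift on $\mathbb Z^2$ are cohomologous to homomorphisms. Our Proposition 4 is a form of this principle that tolerates errors, proved by self-correction in the spirit of [14]. In caching, however, no lattice is given, and a placement may be deformed or broken anywhere.

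The mechanisms behind our rates are known in the theory of crystals. A grain boundary has an energy proportional to its length, and a dislocation has a logarithmic energy [15]. Rigorous estimates for elasticity models appear in [16]–[18]. Here we must show that a local rule cannot avoid these costs, whatever point pattern it produces.

### B. Contributions and A High Level Summary

**Sharp laws for local placement.** Our main result is Theorem 3. It concerns the Boolean coverage model, Zipf popularity with exponent in $(0,1)$, and a storage ratio $\sigma<2\pi/\sqrt{27}$. The density tends to infinity first, and $L$ is large. With an explicit threshold $\sigma_c$, the best local rules perform as follows, up to constant factors.

| Shared by the nodes | Loss at range $L$ | Range needed for loss $\varepsilon$ |
|---|---|---|
| No direction | $1/L$ | $1/\varepsilon$ |
| A direction, $\sigma\le\sigma_c$ | $\log^2L/L^2$ | $\varepsilon^{-1/2}\log(1/\varepsilon)$ |
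| A direction, $\sigma>\sigma_c$ | $\log L/L^2$ | $\varepsilon^{-1/2}\log^{1/2}(1/\varepsilon)$ |

The table follows from Theorems 1 and 2, which give bounds at finite density for any popularity distribution.

**Two obstructions.** A nearly optimal placement is close to a triangular lattice at most locations. Without a compass, distant regions cannot agree on its orientation. We measure the cost with a discrete Cauchy–Riemann equation, which comes from Cauchy's factorization of $(x+y)^7-x^7-y^7$. With a compass, distant regions still cannot agree on the offset of the lattice. An integrality argument then forces strain on logarithmically many scales.

**Matching rules.** Without a compass, each location follows the lattice of a nearby leader. With a compass, the nodes pass random marks through two narrow-band spatial filters, and a file is cached where both outputs have phase zero.

## II. System Model and Problem Formulation

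We use the model of [1] and take the D2D radius as the unit of length. The plane is identified with $\mathbb C$, with real inner product $\langle\cdot,\cdot\rangle$. The closed disc of radius $r$ about $x$ is $B_x(r)$.

The caches form a Poisson process $\Phi$ of intensity $\lambda$, so a user has $n=\pi\lambda$ caches in range on average. Each cache has $N$ slots. There are $M$ files, and file $m$ is requested with probability $p(m)>0$.

The letters $c$ and $C$ denote positive constants that may change from line to line. They are absolute unless a dependence is stated.

### A. Cache Hit Probability

For a stationary point process $\Psi$ of finite intensity $\rho(\Psi)$, let $h(\Psi)=\mathbb P(\Psi\cap B_0(1)\ne\emptyset)$. A *placement* is a family of subsets $\Phi_1,\dots,\Phi_M\subset\Phi$, jointly stationary with $\Phi$, such that each node lies in at most $N$ of them. Its hit probability and its intensities satisfy
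$$P_{\rm Hit}=\sum_m p(m)h(\Phi_m),\qquad \sum_m\pi\rho(\Phi_m)\le nN. \tag{1}$$
The centralized optimum $P^*$ is the supremum of $P_{\rm Hit}$ over all placements.

### B. Local Placement Rules

Each node carries an independent mark, made of a uniform number in $[0,1]$ and an independent uniform direction. The number can be split into as many independent random variables as needed. The direction requires no compass, since a node can draw a uniform angle in any frame of its own.

**Definition 1. Local rules.** A *compass rule of range $L$* is a placement in which the content of each node is a fixed measurable function of the marks and relative positions of the nodes within distance $L$, itself included. The rule is *isotropic* if this function is unchanged when all relative positions and direction marks are rotated together. The function may depend on $\lambda$, $N$ and $p$. The suprema of $P_{\rm Hit}$ over the two classes are $P_L^{\rm com}$ and $P_L^{\rm iso}$.

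Thus $P_L^{\rm iso}\le P_L^{\rm com}\le P^*$. Hard-core placement is an isotropic rule whose range is its largest exclusion radius. Any protocol that starts from marks and relative positions of neighbors, and runs for $T$ synchronous rounds over D2D links, has range at most $T+1$. This holds whatever its message sizes.

We call a point process $\Psi$ *$L$-local* if it is a translation-equivariant function of the marked Poisson process, and $\Psi\cap A$ is determined by the marked nodes within distance $L$ of $A$ for every bounded Borel set $A$. Under a rule of range $L$, each $\Phi_m$ is $L$-local.

## III. Lattice Content Placement Design

Lattice placement is our benchmark. Let $\mathbb T=\mathbb Z+e^{i\pi/3}\mathbb Z$. For $\tau\in(0,1)$, which plays the role of a price of storage, put
$$\theta=\frac{\pi(1-\tau)}6,\qquad s(\tau)=\sqrt3\tan\theta,\qquad d(\tau)=2\cos\theta,\qquad \kappa(\tau)=\frac{\pi}{\sqrt{12}\cos^2\theta}. \tag{2}$$
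Then $0<s<1$, $\sqrt3<d<2$ and $\pi/\sqrt{12}<\kappa<2\pi/\sqrt{27}$.

A uniformly shifted copy of $d\mathbb T$ has intensity $\kappa/\pi$. Unit discs about neighboring lattice points overlap in area $2\theta-\sin2\theta$, and no three discs meet. Its hit probability is therefore
$$\frac{\kappa}{\pi}\,(\pi-6\theta+3\sin2\theta)=s+\tau\kappa.$$
We define the *deficit* of a stationary process by
$$\Delta_\tau(\Psi)=s+\tau\pi\rho(\Psi)-h(\Psi), \tag{3}$$
so the lattice has deficit zero.

**Definition 2. Strain.** Fix $d$. A face of the Delaunay tessellation of $\Psi$ is *good* if it is a triangle whose side lengths $l_1,l_2,l_3$ are within $d/100$ of $d$. Other faces are *bad*. A good face is *inner* if the three faces adjacent to it are good. The *strain* is $\eta(x)=\max_j|l_j/d-1|$ when $x$ lies in an inner triangle, and $\eta(x)=1$ otherwise.

Inside expectations, stationary fields are evaluated at the origin.

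**Proposition 1. The deficit controls the strain.** Every stationary $\Psi$ of finite intensity has $\Delta_\tau(\Psi)\ge0$. If $s\le s_0<1$, then, with $c$ depending only on $s_0$,
$$\Delta_\tau(\Psi)\ \ge\ c\,s\,\mathbb E\min\{\eta^2/s^2,\ \eta\}\ \ge\ c\,s\,\mathbb E\eta^2. \tag{4}$$

*Proof.* See Appendix A. ∎

The first assertion is Fejes Tóth's bound in dual form.

For $\mu>0$, let $\tau_m=\mu/p(m)$. Define $s_m,d_m,\kappa_m$ by (2) when $\tau_m<1$. When $\tau_m\ge1$, put $s_m=\kappa_m=0$. The deficit (3) is then still nonnegative, because $h\le\pi\rho$. Set
$$H(\mu)=\mu nN+\sum_mp(m)s_m,\qquad H_0(\mu)=\mu\sum_m\kappa_m+\sum_mp(m)s_m .$$
By (1) and (3), every placement satisfies
$$P_{\rm Hit}\le H(\mu)-\sum_mp(m)\Delta_{\tau_m}(\Phi_m). \tag{5}$$
We call $\mu$ *feasible* if $\sum_m\kappa_m\le nN$. The value $H_0(\mu)$ is the hit probability obtained by putting each file with $\tau_m<1$ on its own ideal lattice.

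Our rules first compute ideal locations, called *targets*, and then move them to real caches. Each node independently becomes a *beacon* with probability $n^{-2/5}$. Beacons supply randomness and store nothing.

**Proposition 2. From targets to caches.** Let $n$ and $L$ exceed an absolute constant, and let $\mu$ be feasible. For each $m$, let $\Psi_m$ be an $(L/2+2)$-local process that depends only on the marked beacons. Assume that:

(a) distinct points of $\Psi_m$ are more than $1$ apart;

(b) given the beacon positions, the $\Psi_m$ are independent, and the intensity of $\Psi_m$ is everywhere at most $\kappa_m/\pi$.

Then some compass rule of range $L$ has $h(\Phi_m)\ge h(\Psi_m)-Cn^{-1/5}$ for all $m$. The rule is isotropic if the $\Psi_m$ are rotation-equivariant.

*Proof.* See Appendix B. ∎

## IV. Local Content Placement Design

### A. Local Placement Model I: No Compass

Fix a file with $\tau_m<1$. Each beacon draws a uniform priority and a uniformly rotated and shifted copy of $d_m\mathbb T$. The *leader* of a location $x$ is the beacon of lowest priority in $B_x(L/2)$, if there is one. The location $x$ is a target if all points of $B_x(1)$ have the same leader and $x$ lies on that leader's lattice. Different files use independent draws.

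This rule uses the lowest-mark contest of [1] to build a random partition of the kind used in [19]. Its loss comes from the boundaries between the parts. The next result shows that no smoother transition between orientations improves the order of that loss.

**Proposition 3. The cost of isotropy.** If $L\ge20$, and $\Psi$ is $L$-local with a rotation-invariant law, then $\mathbb E\eta^2\ge c/L$.

*Proof.* See Appendix C. ∎

**Theorem 1. Isotropic placement.** Fix $s_0<1$, and let $L$ exceed an absolute constant. For all $\lambda,N,M,p$ and all $\mu>0$,
$$P_L^{\rm iso}\le H(\mu)-\frac cL\sum_{m:\ s_m\le s_0}p(m)s_m,$$
where $c$ depends only on $s_0$. If $\mu$ is feasible and $n$ exceeds an absolute constant, then
$$P_L^{\rm iso}\ge H_0(\mu)-\frac CL-Cn^{-1/5}.$$

*Proof.* See Appendix D. ∎

### B. Local Placement Model II: A Shared Compass

Fix a file with $\tau_m<1$ and write $d=d_m$. Let $b_1=d$ and $b_2=de^{i\pi/3}$, and let $k_1,k_2$ be the dual basis. Fix a smooth radial function $0\le\chi\le1$ that equals $1$ on $B_0(1/2)$ and vanishes outside $B_0(1)$.

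Each beacon $y$ draws independent standard complex Gaussians $g_{y,1},g_{y,2}$, independently for different files. For $j=1,2$, put
$$\psi_j(x)=\sum_y g_{y,j}\,\chi\Big(\frac{2(x-y)}L\Big)e^{2\pi i\langle k_j,x-y\rangle},\qquad Z_j(x)=e^{-2\pi i\langle k_j,x\rangle}\psi_j(x). \tag{6}$$
A location $x$ is a target if $\psi_1(x)$ and $\psi_2(x)$ are positive reals and
$$|\nabla Z_j|<|Z_j|/10\quad\text{on }B_x(1),\qquad j=1,2. \tag{7}$$
Moving the origin multiplies $Z_j$ by a constant of modulus one. The rule therefore needs a common direction but no common origin.

The targets form a slowly deformed lattice. It breaks down near the zeros of the $Z_j$, which are wave dislocations in the sense of Nye and Berry [20]. The next two results show that a comparable amount of strain is unavoidable.

**Proposition 4. Local integer fields have integer drift.** Put i.i.d. inputs on $\mathbb Z^2$. Let $I$ be a shift-equivariant, antisymmetric, integer-valued function on oriented nearest-neighbor edges. Suppose that, for an integer $k\ge1$, its value on an edge is determined by the inputs within sup-distance $k$ of that edge. Put $K=3k$, and let $S_j$ be the sum of $I$ along the segment from $(0,0)$ to $(j,0)$.

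Let $v\in\mathbb R$. Assume that each of the following events, taken separately, has probability at least $0.99$:

(i) the sum of $I$ around $[0,j]\times[0,K]$ is zero, for $K\le j\le5K$;

(ii) $|S_j-jv|\le K/10$, for $j=K$ and $j=2K$.

Then $v$ is within $1/5$ of an integer.

*Proof.* See Appendix E. ∎

**Proposition 5. Strain on many scales.** There are absolute constants $c_1,c_2,L_0>0$ with the following property. Let $\Psi$ be $L$-local, with $L\ge L_0$ and $\mathbb E\eta^2\le L^{-19/10}$. Then for every $\ell\in\mathbb Z+\frac14$ with $L^{2/5}\le\ell\le L^{3/5}$,
$$\mathbb E\big[\eta\,\mathbf 1\{\eta\ge c_1/\ell\}\big]\ge c_2\,\ell/L^2. \tag{8}$$

*Proof.* See Appendix F. ∎

**Theorem 2. Placement with a compass.** Fix $s_0<1$, and let $L$ exceed an absolute constant. For all $\lambda,N,M,p$ and all $\mu>0$,
$$P_L^{\rm com}\le H(\mu)-c\,\frac{\log L}{L^2}\sum_{m:\ L^{-1/25}\le s_m\le s_0}\frac{p(m)}{s_m},$$
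where $c$ depends only on $s_0$. If $\mu$ is feasible and $n$ exceeds an absolute constant, then
$$P_L^{\rm com}\ge H_0(\mu)-C\sum_{m:\ s_m>0}p(m)\min\Big\{\frac1L,\ \frac{\log L}{s_mL^2}\Big\}-Cn^{-1/5}.$$

*Proof.* See Appendix G. ∎

The converses in Theorems 1 and 2 use the cache constraint only through (1). They therefore also cover policies that respect the cache size only on average.

## V. Comparison of Different Content Placement Models

Let $p(m)\propto m^{-\gamma}$, and define
$$\sigma_c=\int_0^1\kappa(y^\gamma)\,dy .$$
For example, $\sigma_c=(6\sqrt3/\pi)\log(4/3)\approx0.952$ when $\gamma=1/2$.

**Theorem 3. The price of local decisions.** Fix $0<\gamma<1$ and $0<\sigma<2\pi/\sqrt{27}$. Consider any sequence of networks with $n\to\infty$ and $nN/M\to\sigma$. There are $c,C,L_0$, depending only on $\gamma$ and $\sigma$, such that for each $L\ge L_0$ and all sufficiently large $n$,
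$$\frac cL\le P^*-P_L^{\rm iso}\le\frac CL,\qquad\qquad c\,\frac{(\log L)^a}{L^2}\le P^*-P_L^{\rm com}\le C\,\frac{(\log L)^a}{L^2}.$$
Here $a=2$ if $\sigma\le\sigma_c$, and $a=1$ if $\sigma>\sigma_c$.

*Proof.* See Appendix H. ∎

The threshold $\sigma_c$ is the storage ratio at which the benchmark starts to cache the whole library. For $\sigma\le\sigma_c$, some files are only just worth caching. Their discs barely overlap, so $s_m$ is small and their hit probability is very sensitive to strain. Summing $p(m)/s_m$ over these files produces the second logarithm.

## VI. Conclusions

For dense Poisson networks with Boolean coverage and the Zipf demand of Theorem 3, we have determined the order of the loss caused by placing content locally. Two design insights follow.

**Rotation invariance has a price.** No choice of exclusion radii, finite-range thinning functions or local negotiation brings an isotropic rule closer to the optimum than order $1/L$. A leader-based rule already attains this order.

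**A common direction is valuable side information.** It allows one lattice to pass gradually into another, with isolated defects in place of long boundaries. This gives a nearly quadratic saving in range, and no compass rule does better in order.

We have not optimized the constants or the term $n^{-1/5}$. The sharp rates when $L\to\infty$ at fixed density remain open, as do models with fading or errors in the measured positions.

## Appendix

### A. Proof of Proposition 1

The quantities in (4) are affine in the law of $\Psi$, and the claims are clear for the empty process. So assume $\Psi\neq\emptyset$ almost surely. Its Voronoi cells are then bounded polygons [21, Ch. 10].

Let $V$ be the typical cell, with nucleus at the origin and $k$ sides. Write $B=B_0(1)$ and $\rho=\rho(\Psi)$. Mass transport gives
$$\rho\,\mathbb E|V|=1,\qquad\rho\,\mathbb E|V\cap B|=h(\Psi),\qquad\mathbb Ek\le6 .$$
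For the last relation, note that the exterior angles of a cell sum to $2\pi$, while the $j\ge3$ exterior angles at a Voronoi vertex sum to $(j-2)\pi\ge j\pi/3$.

**Step 1: one piece.** Split each side of $V$ at its point nearest to the nucleus, and join both parts to the nucleus. This gives $2k$ triangular pieces, some possibly degenerate.

After an isometry fixing the nucleus, a piece $Q$ has base $\{a(1+iu):u_1\le u\le u_1+t\}$, where $a>0$ and $u_1,t\ge0$. Its angle $\varphi\in[0,\pi/2)$ at the nucleus satisfies $\tan\varphi=t/(1+u_1(u_1+t))$. With $q(u)=1/(1+u^2)$, polar coordinates give
$$J(Q):=\varphi-2|Q\cap B|+2s|Q|=\int_{u_1}^{u_1+t}(q-a^2)_+\,du+sa^2t=\int_{u_1}^{u_1+st}q\,du+R(Q),$$
where
$$R(Q)=\int_{u_1}^{u_1+st}(a^2-q)_+\,du+\int_{u_1+st}^{u_1+t}(q-a^2)_+\,du\ge0 .$$
The integral of $q$ is an angle whose tangent is $st/(1+u_1(u_1+st))\ge s\tan\varphi$. Hence $J(Q)\ge A(\varphi)+R(Q)$, where $A(\varphi)=\arctan(s\tan\varphi)$.

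We have $A(\pi/6)=\theta$ and $A''(\varphi)\ge s(1-s^2)\sin2\varphi$. Let $A_0$ be the tangent line of $A$ at $\pi/6$. Then $A_0(0)\le0$, and $A_0\le Cs$ on $[0,\pi/2]$. The *slack* $S(Q)=J(Q)-A_0(\varphi)$ therefore satisfies
$$S(Q)\ge R(Q)+cs(1-s^2)(\varphi-\pi/6)^2,\qquad S(Q)\ge2s|Q|-Cs. \tag{9}$$

**Step 2: summation.** The angles of the pieces sum to $2\pi$, so the total slack of $V$ is
$$S(V)=2\pi-12\theta-2|V\cap B|+2s|V|+(12-2k)A_0(0).$$
Since $\pi-6\theta=\pi\tau$, taking expectations gives
$$0\le\rho\,\mathbb ES(V)\le2\Delta_\tau(\Psi). \tag{10}$$
This proves the first assertion.

**Step 3: distances between neighbors.** From now on $s\le s_0$, and constants may depend on $s_0$. We may assume $s_0\ge1/2$. Put $W(y)=\min\{y^2/s^2,y\}$. This function is increasing, and $W(2y)\le4W(y)$.

Consider a side whose two pieces both have angles within $10^{-3}$ of $\pi/6$. Neither piece is degenerate, so each has $u_1=0$ and $t=\tan\varphi\in[1/2,2/3]$. Take one of them, $Q$, and put $z=a^2-q(st)$.

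On $[0,st/s_0]$ we have $|q'|\le3s$. Hence one of the two integrands in $R(Q)$ is at least $|z|/2$ on an interval of length at least $c\min\{s,|z|/s\}$ with endpoint $st$. This gives $R(Q)\ge csW(|z|)$.

Since $q(s/\sqrt3)=\cos^2\theta$, we also have
$$|2a/d-1|\le C|a^2-\cos^2\theta|\le C|z|+Cs^2|\varphi-\pi/6| .$$
By (9), $S(Q)\ge csW(|2a/d-1|)$.

Any other side has slack at least $cs$, again by (9). The Delaunay edge dual to a side has length $l=2a$. Thus every side has slack at least
$$cs\min\{1,W(|l/d-1|)\}. \tag{11}$$
An inner triangle has bounded area, and a Delaunay edge borders two faces. So (10) and (11) give $\mathbb E[W(\eta)\mathbf 1\{\eta<1\}]\le C\Delta_\tau/s$.

**Step 4: the set $\{\eta=1\}$.** Call a cell *regular* if all its pieces have $|\varphi-\pi/6|\le10^{-3}$ and $|2a/d-1|\le10^{-3}$.

An irregular cell has $S(V)\ge cs$. At most twelve pieces have angles within $10^{-3}$ of $\pi/6$, so $S(V)\ge cs(2k-12)$. Also $S(V)\ge2s|V|-Csk$ by (9). Together these bounds give $S(V)\ge cs(k+|V|)$ for irregular cells. Therefore
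$$\rho\,\mathbb E\big[(k+|V|)\mathbf 1\{V\text{ irregular}\}\big]\le C\Delta_\tau/s. \tag{12}$$

The corners of a regular cell are within $2\cdot10^{-3}$ of $2\pi/3$. So at most three regular cells meet at a Voronoi vertex. If only regular cells meet there, the dual face is a good triangle. Consequently, at least a quarter of the vertices of a bad face have irregular cells. By (12), the sides and vertices of bad faces, counted face by face, have intensity at most $C\Delta_\tau/s$.

A regular cell lies within $0.6d$ of its nucleus. If all faces at that nucleus are good, they cover the disc of radius $0.8d$ about it. Hence $\{\eta=1\}$ is covered by three kinds of sets:

- irregular cells;
- regular cells whose nucleus is a vertex of a bad face;
- good triangles that share a side with a bad face.

Sets of the last two kinds have bounded area. Therefore $\mathbb P(\eta=1)\le C\Delta_\tau/s$. Since $W(1)=1$ and $W(\eta)\ge\eta^2$, this proves (4). ∎

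### B. Proof of Proposition 2

Put $\delta=n^{-2/5}$ and $r=n^{-1/5}<1/4$. The *zone* of a beacon is its Voronoi cell among the beacons, intersected with the disc of radius $r$ about it. By (a), a zone contains at most one target of each file.

Suppose a zone contains $Y$ targets, and its non-beacon nodes have $A$ slots in total. Choose $\min\{Y,A\}$ of the targets uniformly at random, using fresh randomness of the beacon. Assign their files to distinct slots, ordering the nodes by their numerical marks. This respects every cache size and has range at most $L$. It is isotropic when the targets are rotation-equivariant.

Condition on the beacon positions. Consider a zone of area $z/\lambda$, and condition also on its containing a target of file $m$. By (b) and feasibility, $Y-1$ is a sum of independent Bernoulli variables with mean at most $Nz$. The variable $A/N$ is independent of $Y$ and is Poisson with mean $(1-\delta)z$. The target is rejected with probability
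$$\mathbb E\Big(1-\frac AY\Big)_+\le\mathbb E\Big(\frac Y{Nz}-1\Big)_++\mathbb E\Big(1-\frac A{Nz}\Big)_+\le\delta+\frac1z+\frac2{\sqrt z}.$$
Being at most $1$, this probability is at most $\delta+3/\sqrt z$.

Zones have intensity $\delta\lambda$, so the typical zone has $\mathbb Ez\le1/\delta$. By Jensen's inequality, the rejected targets of file $m$ have intensity at most
$$\frac{\kappa_m}\pi\,\delta\,\mathbb E\big[\delta z+3\sqrt z\big]\le\frac{\kappa_m}\pi\big(\delta+3\sqrt\delta\big).$$
Targets lying in no zone have intensity at most $(\kappa_m/\pi)e^{-\delta nr^2}=(\kappa_m/\pi)e^{-n^{1/5}}$.

A lost target uncovers an area of at most $\pi$. A retained target moves by at most $2r$, which uncovers an area of at most $4\pi r$. The total loss in $h$ is at most $Cn^{-1/5}$. ∎

### C. Proof of Proposition 3

Here and in Appendix F we rescale the plane so that $d=1$. This does not increase the range. Put $\mathcal E=\mathbb E\eta^2$. Steps 1 and 2 apply to every $L$-local process.

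**Step 1: an almost holomorphic orientation field.** We construct a version of the sixfold orientation field of [22]. For an oriented Delaunay edge $(x,y)$, put $\alpha(x,y)=(y-x)^7$ if both adjacent faces are good, and $\alpha(x,y)=0$ otherwise.

On a good triangle with vertices $x_1,x_2,x_3$ and barycentric coordinates $f_1,f_2,f_3$, extend these values by the Whitney form [23]
$$\alpha=\sum_{j<j'}\alpha(x_j,x_{j'})\,(f_j\,df_{j'}-f_{j'}\,df_j).$$
Put $\alpha=0$ elsewhere, and write $\alpha=w\,dz+w'\,d\bar z$.

The tangential component of $\alpha$ on an edge is constant and is the same from both sides. So the distributional derivative $d\alpha$ has no part on the edges, and
$$\bar\partial w=\partial w'+\nu \tag{13}$$
for a function $\nu$. On a good triangle, $|\nu|$ is at most $C$ times the modulus of the sum of the three edge values. Elsewhere $\nu=0$.

An inner triangle has counterclockwise edge vectors $e_j=\zeta e^{2\pi ij/3}+O(\eta)$, $j=1,2,3$, where $\zeta=e_3/|e_3|$. Thus $e_j^7=\zeta^6e_j+O(\eta)$. Whitney interpolation is linear and reproduces constant forms, so
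$$w=\zeta^6+O(\eta),\qquad w'=O(\eta). \tag{14}$$
Since $e_1+e_2+e_3=0$, Cauchy's identity gives
$$e_1^7+e_2^7+e_3^7=\tfrac74\,e_1e_2e_3\,(e_1^2+e_2^2+e_3^2)^2=O(\eta^2).$$
Outside the inner triangles, $\eta=1$ and all the fields are bounded. Hence, throughout the plane,
$$|w|\le C,\qquad\big||w|-1\big|\le C\eta,\qquad|w'|\le C\eta,\qquad|\nu|\le C\eta^2. \tag{15}$$

Three points form a Delaunay face exactly when their closed circumdisc contains no other point. So these fields at $x$ are determined by $\Psi\cap B_x(10)$. In particular, $w(x)$ and $w(y)$ are independent when $|x-y|>3L$.

**Step 2: its variance.** Let $\mathcal K(z)=\chi(z/R)/(\pi z)$, with $\chi$ as in (6) and $R$ to be chosen. Then $\bar\partial\mathcal K=\delta_0-\phi_R$, where $\phi_R(z)=R^{-2}\phi(z/R)$ and $\phi$ is smooth, supported in $B_0(1)$, and has integral $1$. By (13),
$$w=w_0+w_1+w_2,\qquad w_0=\phi_R*w,\quad w_1=(\partial\mathcal K)*w',\quad w_2=\mathcal K*\nu. \tag{16}$$

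The Fourier symbols of $\partial$ and $\bar\partial$ have the same modulus. So the multiplier of $\partial\mathcal K$ has modulus $|1-\hat\phi_R|\le C$. As $\mathcal K$ is supported in $B_0(R)$, Plancherel's theorem gives
$$\int_{B_0(r)}|w_1|^2\le C\int_{B_0(r+R)}|w'|^2.$$
Take expectations, divide by $r^2$, and let $r\to\infty$. Using also $\|\mathcal K\|_1\le CR$, we obtain
$$\mathbb E|w_1|^2\le C\mathcal E,\qquad\mathbb E|w_2|\le CR\mathcal E. \tag{17}$$
Because $w-w_0$ is bounded, $|w-w_0|^2\le C(|w_1|^2+|w_2|)$. Hence $\mathbb E|w-w_0|^2\le CR\mathcal E$ for $R\ge1$.

Independence beyond distance $3L$ gives $\operatorname{Var}w_0\le C(L/R)^2\operatorname{Var}w$. Fix $R$ to be a constant multiple of $L$, large enough that $\operatorname{Var}w_0\le\frac14\operatorname{Var}w$. The triangle inequality in $L^2$ then gives
$$\operatorname{Var}w\le CL\mathcal E. \tag{18}$$

**Step 3: isotropy.** Rotating $\Psi$ by an angle $\vartheta$ multiplies $w(0)$ by $e^{6i\vartheta}$. So $\mathbb Ew=0$ when the law is rotation-invariant. By (15) and (18),
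$$1\le2\,\mathbb E|w|^2+2\,\mathbb E(|w|-1)^2\le CL\mathcal E.\qquad∎$$

### D. Proof of Theorem 1

Under an isotropic rule, each $\Phi_m$ is $L$-local and has a rotation-invariant law. Propositions 1 and 3 give $\Delta_{\tau_m}(\Phi_m)\ge cs_m/L$ whenever $0<s_m\le s_0$. All other deficits are nonnegative, so (5) gives the converse.

For achievability, use the targets of Section IV-A, with $\Psi_m=\emptyset$ when $\tau_m\ge1$. Two targets within distance $1$ would have the same leader and lie on the same lattice, which is impossible because $d_m>1$. This is condition (a) of Proposition 2. Condition (b) holds because the lattices are uniformly shifted, independently of positions and priorities.

With probability at least $1-C/L$, the beacon of lowest priority in $B_0(L/2+2)$ exists and lies in $B_0(L/2-2)$. It then leads every point of $B_0(2)$, so the targets in $B_0(1)$ are exactly the points of its lattice there. Hence $h(\Psi_m)\ge s_m+\tau_m\kappa_m-C/L$. Apply Proposition 2 and sum over the files. ∎

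### E. Proof of Proposition 4

Put $\delta=0.01$ and fix $K\le j\le5K$. Let $S_j'$ be the sum of $I$ from $(0,0)$ to $(j,0)$ along the other three sides of $[0,j]\times[0,K]$.

The sets of inputs on which $S_j$ and $S_j'$ depend meet only in the boxes of radius $k$ about $(0,0)$ and $(j,0)$. These boxes are disjoint. Given their contents $a$ and $b$, the two sums are independent.

Let $F_j(a,b)$ be a most likely value of $S_j$ given $(a,b)$. Two independent variables agree with probability at most the largest atom of either. So (i) gives
$$\mathbb P\big(S_j=F_j(a,b)\big)\ge1-\delta .$$

Now let $a,b,a',b'$ be independent box contents. Suppose $i,j\ge K$ and $i+j\le5K$. The boxes about $(0,0)$, $(i,0)$ and $(i+j,0)$ are disjoint, and sums along the axis are additive. Hence
$$F_{i+j}(a,a')=F_i(a,b)+F_j(b,a')$$
outside an event of probability $3\delta$.

For $K\le i\le2K$ and $0\le r\le K$, put $G_{i,r}=F_{i+r}-F_i$. Split $i+j+r$ as $(i+r)+j$ and as $i+(j+r)$. For $K\le i,j\le2K$, this gives
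$$G_{i,r}(a,b)=G_{j,r}(b,a') \tag{19}$$
outside an event of probability $6\delta$.

Applying (19) twice shows that the independent copies $G_{i,r}(a,b)$ and $G_{i,r}(a',b')$ agree with probability at least $1-12\delta$. So $G_{i,r}$ takes a single integer value with probability at least $1-12\delta$. By (19) and $30\delta<1$, this value does not depend on $i$. Call it $g_r$.

For $r<K$ we have the identity $G_{K,r+1}=G_{K,r}+G_{K+r,1}$. Since $36\delta<1$, it implies $g_{r+1}=g_r+g_1$. These are equalities between constants, so errors do not accumulate, and $g_K=Kg_1$.

Finally, outside an event of probability $16\delta<1$, the following hold together:
$$F_{2K}-F_K=Kg_1,\qquad|F_K-Kv|\le K/10,\qquad|F_{2K}-2Kv|\le K/10 .$$
Thus $|g_1-v|\le1/5$. ∎

### F. Proof of Proposition 5

We use the scaling and the fields of Appendix C. Rotate the coordinates once, deterministically, so that $\mathbb Ew$ is real and nonnegative. By (15) and (18),
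$$\mathbb E|w-1|^2\le CL\mathcal E\le CL^{-9/10}. \tag{20}$$
Suppose that (8) fails for some admissible $\ell$. We will construct a field that contradicts Proposition 4. Terms $o(1)$ tend to zero as $L\to\infty$, uniformly in $\Psi$ and $\ell$.

**Step 1: a finer bound on the orientation.** Let $\mathcal A$ be the event that
$$\int_{B_0(50L+R)}\eta^2\le L^{1/5}\qquad\text{and}\qquad\sup_{B_0(50L)}|w_0-1|^2\le L^{-4/5}.$$
By Cauchy–Schwarz, the supremum is at most $CL^{-2}\int_{B_0(50L+R)}|w-1|^2$. Markov's inequality, the hypothesis on $\mathcal E$ and (20) give $\mathbb P(\mathcal A)\ge1-CL^{-1/10}$.

Define
$$U(x)=\int_{|z|\le R}\frac{\eta^2(x+z)}{|z|+|z|^2}\,dz,\qquad\text{so that}\quad\mathbb EU\le C\mathcal E\log L .$$
By (15), $|w_2(x)|\le C\int_{|z|\le R}\eta^2(x+z)|z|^{-1}dz$. Split this integral at $|z|=1$. The inner part is bounded, so its square is at most $CU(x)$. By Cauchy–Schwarz, the square of the outer part is at most $CU(x)\int_{B_x(R)}\eta^2$.

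Therefore, on $\mathcal A$ and throughout $B_0(50L)$, (16) gives
$$\eta^2+|w-1|^2\le3L^{-4/5}+\Xi,\qquad\Xi=\eta^2+3|w_1|^2+CL^{1/5}U. \tag{21}$$
The field $\Xi$ is stationary, and $\mathbb E\,\Xi\le CL^{-17/10}\log L$ by (17). So its integral over a fixed set of area at most $CL^{8/5}$ has expectation $o(1)$. The same holds for its integral along fixed segments of total length at most $CL^{8/5}$.

**Step 2: lattice coordinates.** Call an inner triangle *aligned* if each of its edge vectors is within $1/10$ of a sixth root of unity. A *defect* is a point outside the interior of the union of the closed aligned triangles. If $x$ is a defect, then
$$\int_{B_x(3)}\big(\eta^2+|w-1|^2\big)\ge c. \tag{22}$$
To see this, note first that $\eta+|w-1|\ge c$ throughout any good triangle that is not aligned. This follows from (14) if the triangle is inner, and from $\eta=1$ otherwise. If $x$ lies in a bad face, then either $B_x(1)$ is covered by bad faces, or it meets a good triangle adjacent to a bad face. In every case (22) follows.

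On an aligned triangle, the three roots of unity sum to an element of $\mathbb T$ of modulus at most $3/10$, hence to zero. So there is a real-linear map $\beta$ sending each edge vector to its root of unity. Put
$$\Theta(x)=\beta(x-x_1)\bmod\mathbb T,$$
where $x_1$ is any vertex of the triangle. These definitions agree on common edges. Thus $\Theta$ is a continuous, piecewise affine map from the set of non-defects to $\mathbb C/\mathbb T$, with derivative $\beta$.

By (14), $\beta$ differs by $O(\eta)$ from a rotation through an angle $O(\eta+|w-1|)$. A small rotation changes longitudinal components only to second order. So for every unit vector $t$,
$$|\langle t,\beta t\rangle-1|\le C\big(\eta+|w-1|^2\big). \tag{23}$$

Consider the coarse triangular grid $\ell\mathbb T$, and call its edges *bars*. Let $\xi(x)$ be the representative of $\Theta(x)$ in a fixed bounded fundamental domain of $\mathbb T$. For a defect-free bar from $x$ to $y$ with unit direction $t$, put
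$$D(x,y)=\int_{[x,y]}\beta t\ +\ \xi(x)-\xi(y)\ \in\ \mathbb T,$$
where the integral is with respect to length. For other bars put $D=0$.

For a grid triangle $T$, let $b(T)$ be the counterclockwise sum of $D$ around it. If $T$ contains no defect, then $\Theta$ lifts to $\mathbb C$ on $T$, and $b(T)=0$.

**Step 3: all bars have small elongation.** The bars in $B_0(40L)$ have total length at most $CL^2/\ell\le CL^{8/5}$. Their $3$-neighborhood has area at most $CL^{8/5}$. Also $\ell L^{-4/5}=o(1)$. By (21) and (22), with probability $1-o(1)$ all these bars are defect-free, and each has $\int|w-1|^2\le c_1$.

On any bar,
$$\int\eta\le c_1+\int\eta\,\mathbf 1\{\eta\ge c_1/\ell\}.$$
Because (8) fails, the sum of the last integral over all these bars has expectation at most $Cc_2$. So with probability at least $1-Cc_2/c_1$, every one of them has $\int\eta\le2c_1$.

Choose $c_1$ small in terms of the constant in (23), and then choose $c_2$ small in terms of $c_1$. With probability at least $0.995-o(1)$, every bar in $B_0(40L)$ is then defect-free and satisfies
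$$\Big|\int\langle t,\beta t\rangle-\ell\Big|\le\frac1{100}. \tag{24}$$
Call this event $\mathcal G$.

**Step 4: large loops have zero circulation.** Defects may still lie inside grid triangles. We show that their contributions cancel, using Maxwell's correspondence between piecewise linear functions and self-stresses [24].

For a finitely supported real function $f$ on $\ell\mathbb T$, extended affinely over each grid triangle, put
$$Y(f)=\sum_T\big\langle b(T),\,i\nabla f|_T\big\rangle .$$
First let $f$ equal $1$ at one grid point $x$ and $0$ at the others. Its gradient jumps only across twelve bars: the six spokes at $x$ and the six rim bars of the surrounding hexagon. Each jump is normal to its bar and has size $2/(\sqrt3\,\ell)$. The function is concave across the spokes and convex across the rim. Collecting the terms of each bar gives
$$Y(f)=\frac2{\sqrt3\,\ell}\,X,\qquad X=\sum_{\rm spokes}\langle D,t\rangle-\sum_{\rm rim}\langle D,t\rangle .$$
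Each $D$ lies in $\mathbb T$ and each $t$ is a sixth root of unity, so $X\in\frac12\mathbb Z$.

Suppose that $\mathcal G$ holds and the hexagon lies in $B_0(40L)$. The $\xi$ terms cancel in each $b(T)$, and hence in $X$. By (24), $X$ is then a sum of six terms minus a sum of six terms, all within $1/100$ of $\ell$. So $|X|\le0.12$, which forces $X=0$.

Identify $\ell\mathbb T$ with $\mathbb Z^2$ through the basis $\ell,\ \ell e^{i\pi/3}$. Put $k=\lceil2L/\ell\rceil$ and $K=3k$. Fix $K\le j\le5K$, and let $\Pi$ be the parallelogram $[0,j]\times[0,K]$. For large $L$, it lies in $B_0(40L)$ together with the adjacent grid triangles. By linearity, on $\mathcal G$ we have $Y(f)=0$ for every $f$ that vanishes at the grid points outside $\Pi$.

The grid triangles touching $\partial\Pi$ have a $3$-neighborhood of area at most $CL\ell\le CL^{8/5}$. By (21) and (22), they are all defect-free with probability $1-o(1)$. In that case they have $b(T)=0$.

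Now take $f(x)=\langle a,x\rangle$ at the grid points of $\Pi$, and $f=0$ at the others. When both events hold,
$$0=Y(f)=\Big\langle\sum_{T\subset\Pi}b(T),\ ia\Big\rangle\qquad\text{for every }a\in\mathbb C .$$
Thus, for large $L$, the sum of $D$ around $\partial\Pi$ vanishes with probability at least $0.99$.

**Step 5: the contradiction.** Let $I=2\operatorname{Re}D$ on the bars in the two basis directions. This is an integer-valued, antisymmetric function. As the input at a grid point, take the marked Poisson process in the corresponding grid parallelogram, seen from that point. The inputs are i.i.d., and $I$ is shift-equivariant.

The value of $I$ on a bar is determined by the marked nodes within distance $L+20$ of it. For large $L$, it is therefore determined by the inputs within sup-distance $k$. Step 4 verifies hypothesis (i) of Proposition 4.

On $\mathcal G$, the $\xi$ terms telescope along the real axis. So (24) gives, for $j\le2K$ and large $L$,
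$$|S_j-2\ell j|\le j/50+C\le K/10 .$$
This is hypothesis (ii) with $v=2\ell$. But $2\ell\in\mathbb Z+\frac12$, which contradicts Proposition 4. ∎

### G. Proof of Theorem 2

**Converse.** Let $\Psi$ be $L$-local, and let $L^{-1/25}\le s\le s_0$. By (5), it suffices to prove
$$\Delta_\tau(\Psi)\ge\frac{c\log L}{sL^2}. \tag{25}$$
If $\mathbb E\eta^2>L^{-19/10}$, then (4) gives $\Delta_\tau\ge csL^{-19/10}\ge cL^{1/50}/(sL^2)$, which implies (25).

Otherwise, apply Proposition 5 to each $\ell=2^j+\frac14$ in $[L^{2/5},L^{3/5}]$. There are at least $c\log L$ such values, and summing a geometric series gives
$$\sum_\ell\ell^{-1}\mathbf 1\{\ell\ge c_1/\eta\}\le C\min\{\eta,L^{-2/5}\}.$$
Divide (8) by $\ell$ and sum. Since $L^{-2/5}\le s^2$, we obtain
$$\frac{c\log L}{L^2}\le\mathbb E\big[\eta\min\{\eta,L^{-2/5}\}\big]\le s^2\,\mathbb E\min\{\eta^2/s^2,\eta\}.$$
Now (4) gives (25).

**Achievability, Step 1: separation and intensity.** Files with $\tau_m\ge1$ get no targets. For another file, let $\Psi$ be the target process of Section IV-B, and put $\rho=\kappa/\pi$. Where $Z_1Z_2\ne0$, define
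$$\Theta(x)=x+\frac1{2\pi}\sum_{j=1}^2b_j\arg Z_j(x)\ \bmod d\mathbb T .$$
The targets are the zeros of $\Theta$ at which (7) holds.

Under (7), $\|\nabla\Theta-\mathrm{Id}\|<1/10$ on $B_x(1)$. So a lift of $\Theta$ satisfies $0<|\Theta(y)-\Theta(x)|\le1.1<d$ for all other $y\in B_x(1)$. This proves condition (a) of Proposition 2.

Given the beacon positions, $Z_1$ and $Z_2$ are independent. Each is a combination of fixed real functions with i.i.d. complex Gaussian coefficients. Its law is therefore invariant under multiplication by a constant phase and under complex conjugation. Both operations preserve (7).

By the first symmetry, we may add to $\Theta$ an independent uniform element of $\mathbb C/d\mathbb T$. The area formula then shows that the conditional intensity of $\Psi$ at $x$ is
$$\rho\,\mathbb E\big[\det\nabla\Theta(x)\,\mathbf 1\{(7)\text{ holds at }x\}\ \big|\ \text{positions}\big].$$
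The determinant is affine in each vector $\nabla\arg Z_j$ separately, and it equals $1$ when both vanish. Conjugating $Z_j$ reverses that vector. So the intensity equals $\rho\,\mathbb P((7)\text{ holds at }x\mid\text{positions})\le\rho$. This proves condition (b).

**Step 2: the size of the deformation.** Put
$$u=\frac1L+\max_j\frac{\sup_{B_0(2)}\big(|\nabla Z_j|+L|\nabla^2Z_j|\big)}{|Z_j(0)|},$$
with $u=\infty$ if a denominator vanishes. We claim that
$$\mathbb P(u>t)\le\frac C{L^2t^2},\qquad0<t\le1. \tag{26}$$
We may assume $t\ge2/L$. Let $n_1$ and $n_2$ count the beacons in $B_0(L/4)$ and $B_0(L/2+2)$. Then $\mathbb P(n_1=0)\le e^{-L^2/16}$.

Condition on beacon positions with $n_1\ge1$, and let $Z$ be either field. The variance $V$ of $Z(0)$ is at least $n_1$. Write $Z(x)=\tilde Z(x)+r(x)Z(0)$, where $r$ is deterministic and $\tilde Z$ is independent of $Z(0)$.

For $1\le l\le4$, the derivatives of $Z$ of order $l$ have variance at most $Cn_2L^{-2l}$ on $B_0(2)$. The same bound holds for each of the two independent summands. Using the Sobolev embedding on $B_0(2)$ for the first summand, we get
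$$\mathbb E\sup_{B_0(2)}\big(|\nabla\tilde Z|+L|\nabla^2\tilde Z|\big)^2\le\frac{Cn_2}{L^2},\qquad\sup_{B_0(2)}\big(|\nabla r|+L|\nabla^2r|\big)^2\le\frac{Cn_2}{VL^2}.$$
Since $\mathbb P(|Z(0)|^2\le y)\le y/V$, independence gives
$$\mathbb P(u>t\mid\text{positions})\le \frac{Cn_2}{n_1L^2t^2}.$$
The variables $n_1$ and $n_2-n_1$ are independent Poisson variables with comparable means. Hence $\mathbb E[(n_2/n_1)\mathbf 1\{n_1\ge1\}]\le C$, which proves (26).

**Step 3: the hit probability.** Suppose $u\le u_0$, a small absolute constant. Then $|Z_j|\ge|Z_j(0)|/2$ on $B_0(2)$, and (7) holds at every point of $B=B_0(1)$. On $B$, a lift of $\Theta$ has the form
$$\Theta(x)=\Theta(0)+(\mathrm{Id}+E)x+O(u^2),\qquad\|E\|\le Cu .$$
By Brouwer's theorem, its image contains $\Theta(0)+(1-Cu^2)(\mathrm{Id}+E)B$.

Average over the uniform shift of $\Theta$. The probability that $B$ contains a target is $\rho$ times the area of $\Theta(B)$ in $\mathbb C/d\mathbb T$.

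Let $\omega(r)$ be the overlap area of two unit discs whose centers are $r$ apart, and put $b_3=b_2-b_1$. Among the nonzero lattice translates of $(\mathrm{Id}+E)B$, only those by $\pm b_1,\pm b_2,\pm b_3$ can meet it. Bonferroni's inequality therefore bounds the probability below by $\Gamma(E)-Cu^2$, where
$$\Gamma(E)=\rho\det(\mathrm{Id}+E)\Big[\pi-\sum_{j=1}^3\omega\big(|(\mathrm{Id}+E)^{-1}b_j|\big)\Big],\qquad\Gamma(0)=s+\tau\kappa .$$

We have $\omega'(r)=-\sqrt{(4-r^2)_+}$ and $\sqrt{4-d^2}=2\sin\theta\ge s$. So $|\omega'(r)-\omega'(d)|\le C\min\{1,|r-d|/s\}$, and consequently
$$\Gamma(E)+\Gamma(-E)\ge2\Gamma(0)-C\min\{u,u^2/s\}.$$
Conjugating both fields preserves their law and $u$, and it replaces $E$ by $-E$. Hence
$$h(\Psi)\ge\Gamma(0)-\mathbb P(u>u_0)-C\,\mathbb E\big[\min\{u,u^2/s\}\mathbf 1\{u\le u_0\}\big].$$
Integrating (26) gives $\mathbb E\min\{u,1\}\le C/L$ and $\mathbb E\min\{u^2,1\}\le C\log L/L^2$. Therefore
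$$h(\Psi)\ge s+\tau\kappa-C\min\Big\{\frac1L,\ \frac{\log L}{sL^2}\Big\}.$$
Apply Proposition 2 and sum over the files. ∎

### H. Proof of Theorem 3

**The price and the optimum.** As $\mu$ increases from $0$ to $p(1)$, the sum $\sum_m\kappa_m$ decreases from $2\pi M/\sqrt{27}$ to $0$. It is right-continuous. Since the popularities are distinct, its jumps have size $\pi/\sqrt{12}<1$. For large $n$ we can therefore choose $\mu\le p(1)$ with
$$nN-1\le\sum_m\kappa_m\le nN .$$
This $\mu$ is feasible, and $0\le H(\mu)-H_0(\mu)\le p(1)\to0$.

By (5), $P^*\le H(\mu)$. Letting the range tend to infinity in the lower bound of Theorem 1 gives $P^*\ge H_0(\mu)-Cn^{-1/5}$. So $P^*$, $H(\mu)$ and $H_0(\mu)$ differ by terms that vanish as $n\to\infty$.

**The limiting profile.** Write $\tau_m=(m/(Mu_n))^\gamma$, and define
$$G(u)=\int_0^{\min\{1,u\}}\kappa\big((y/u)^\gamma\big)\,dy .$$
This function is continuous and strictly increasing, from $0$ to $2\pi/\sqrt{27}$, and $G(1)=\sigma_c$. Riemann sums and monotonicity show that $u_n\to u_*$, where $G(u_*)=\sigma$. In particular, $u_*\le1$ exactly when $\sigma\le\sigma_c$.

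Under the request distribution, $m/M$ converges in law to the density $(1-\gamma)y^{-\gamma}$ on $(0,1)$. When $m/M\to y$, we have $s_m\to\bar s(y)$. Here $\bar s(y)=s((y/u_*)^\gamma)$ for $y<u_*$, and $\bar s(y)=0$ otherwise.

For fixed $L$, the sums in Theorems 1 and 2 are expectations of bounded, piecewise continuous functions of $s_m$. The function $\bar s$ is strictly decreasing on $(0,u_*)$, and for $y>u_*$ we eventually have $s_m=0$. So these sums converge to the corresponding integrals.

**The rates.** Put $y_1=\min\{1,u_*\}$ and $s_0=\bar s(y_1/2)<1$. The sum in the converse of Theorem 1 has a positive limit that does not depend on $L$. This gives the isotropic law.

If $u_*>1$, then $\bar s\ge\bar s(1)>0$ on $(0,1)$. For large $L$, both loss terms in Theorem 2 are then of order $\log L/L^2$.

If $u_*\le1$, then $\bar s\ge s_0$ on $(0,u_*/2]$. On $[u_*/2,u_*]$, the value $\bar s(y)$ is comparable to $u_*-y$, and the request density is bounded above and below. The converse of Theorem 2 gives a loss of at least
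$$c\,\frac{\log L}{L^2}\int_{CL^{-1/25}}^{u_*/2}\frac{dz}z\ \ge\ c\,\frac{\log^2L}{L^2}.$$
Its achievability part gives a loss of at most
$$C\,\frac{\log L}{L^2}+C\int_0^1\min\Big\{\frac1L,\ \frac{\log L}{zL^2}\Big\}\,dz\ \le\ C\,\frac{\log^2L}{L^2}.\qquad∎$$

## References

[1] D. Malak, M. Al-Shalash, and J. G. Andrews, "Spatially correlated content caching for device-to-device communications," *IEEE Trans. Wireless Commun.*, vol. 17, no. 1, pp. 56–70, 2018. arXiv:1609.00419.

[2] B. Błaszczyszyn and A. Giovanidis, "Optimal geographic caching in cellular networks," in *Proc. IEEE ICC*, 2015.

[3] D. Malak, M. Médard, and E. M. Yeh, "Spatial soft-core caching," in *Proc. IEEE ISIT*, 2019. arXiv:1901.11102.

[4] D. Malak, M. Médard, and J. G. Andrews, "Spatial concentration of caching in wireless heterogeneous networks," arXiv:2006.11283.

[5] S. Chen, D. Malak, and A. A. Abouzeid, "Spatially correlated placement policies for wireless content caching networks," in *Proc. IEEE ICC*, 2023.

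[6] K. Avrachenkov, J. Goseling, and B. Serbetci, "A low-complexity approach to distributed cooperative caching with geographic constraints," arXiv:1704.04465.

[7] A. Chattopadhyay, B. Błaszczyszyn, and H. P. Keeler, "Gibbsian on-line distributed content caching strategy for cellular networks," *IEEE Trans. Wireless Commun.*, vol. 17, 2018.

[8] L. Fejes Tóth, *Lagerungen in der Ebene, auf der Kugel und im Raum*. Springer, 1953.

[9] D. P. Bourne, M. A. Peletier, and F. Theil, "Optimality of the triangular lattice for a particle system with Wasserstein interaction," *Commun. Math. Phys.*, vol. 329, 2014.

[10] N. Linial, "Locality in distributed graph algorithms," *SIAM J. Comput.*, vol. 21, 1992.

[11] F. Kuhn, T. Moscibroda, and R. Wattenhofer, "The price of being near-sighted," in *Proc. ACM-SIAM SODA*, 2006.

[12] A. E. Holroyd, O. Schramm, and D. B. Wilson, "Finitary coloring," *Ann. Probab.*, vol. 45, 2017. arXiv:1412.2725.

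[13] K. Schmidt, "The cohomology of higher-dimensional shifts of finite type," *Pacific J. Math.*, vol. 170, 1995.

[14] M. Blum, M. Luby, and R. Rubinfeld, "Self-testing/correcting with applications to numerical problems," *J. Comput. Syst. Sci.*, vol. 47, 1993.

[15] W. T. Read and W. Shockley, "Dislocation models of crystal grain boundaries," *Phys. Rev.*, vol. 78, 1950.

[16] L. De Luca, A. Garroni, and M. Ponsiglione, "Γ-convergence analysis of systems of edge dislocations: the self energy regime," *Arch. Ration. Mech. Anal.*, vol. 206, 2012.

[17] S. Müller, L. Scardia, and C. I. Zeppieri, "Geometric rigidity for incompatible fields, and an application to strain-gradient plasticity," *Indiana Univ. Math. J.*, vol. 63, 2014.

[18] G. Lauteri and S. Luckhaus, "An energy estimate for dislocation configurations and the emergence of Cosserat-type structures in metal plasticity," arXiv:1608.06155.

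[19] G. Calinescu, H. Karloff, and Y. Rabani, "Approximation algorithms for the 0-extension problem," *SIAM J. Comput.*, vol. 34, 2005.

[20] J. F. Nye and M. V. Berry, "Dislocations in wave trains," *Proc. R. Soc. Lond. A*, vol. 336, 1974.

[21] R. Schneider and W. Weil, *Stochastic and Integral Geometry*. Springer, 2008.

[22] D. R. Nelson and B. I. Halperin, "Dislocation-mediated melting in two dimensions," *Phys. Rev. B*, vol. 19, 1979.

[23] H. Whitney, *Geometric Integration Theory*. Princeton Univ. Press, 1957.

[24] J. C. Maxwell, "On reciprocal figures and diagrams of forces," *Philos. Mag.*, vol. 27, 1864.
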